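\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kn}[1]{\langle #1\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof of the lifting scheme for\\ non-equispaced B-splines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Jansen's explicit lifting factorisation of
B-spline refinement, for every order and for arbitrary increasing knots of
which every second one is kept at the coarse scale. The proof runs the scheme
on the polynomials of Marsden's identity and follows only the ratios of
neighbouring entries. Whatever the order, such a ratio involves two knots. A
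lifting step exchanges two adjacent ratios, except that the first step for an
odd order exchanges their numerators only, and that the last step returns zero.
This is checked by one identity between quadratic polynomials. The only input
from spline theory is the recursion that defines the B-splines.
\end{abstract}

\subsubsection*{Keywords}
B-spline; wavelet; lifting; non-equispaced; knot insertion; Marsden's identity

\subsubsection*{AMS classification}
42C40; 65T60; 65D07; 41A15

\section{Introduction}

The spline wavelets of \citet*{cdf92} have sparse analysis and synthesis
matrices, and they live on equidistant knots. \citet{jansen16} carried the
construction over to irregular knots by means of lifting
\citep{sweldens98,ds98}. His main result, Proposition~2 in that paper, lists
bidiagonal lifting steps in closed form for every order $p$ and makes two
assertions about them. The steps map the fine scale B-spline coefficients of
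$1,x,\ldots,x^{p-1}$ to the coarse scale coefficients, with zero details. And
the B-splines solve the refinement equation of the scheme.

The original argument differentiates B-spline expansions to obtain a recursion
that links the coefficients of different powers in bases of different orders.
An induction on the order then gives the effect of one lifting step. Next, the
knots that enter and leave each coefficient are followed through the scheme.
Finally, a uniqueness theorem identifies the scaling functions.

The closest other work is the refine and smooth subdivision of
\citet*{cashman09}; see also \citet{cashman10} and \citet{schaefer09}. These
authors factor knot insertion of general degree into local affine combinations.
They use polar forms \citep{ramshaw89}, in which each intermediate coefficient
is labelled by its list of $p-1$ arguments. Polar forms make a single step
easy, and they could be used for Jansen's steps too. Such a proof still has to
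describe the lists at all stages, and it calls on the theorem that B-spline
coefficients are values of polar forms.

The proof in this paper needs no lists of knots, no polar forms and no
derivatives. It rests on the observation that \emph{a lifting step exchanges
two adjacent ratios}. When the input consists of Marsden's polynomials, a
typical step replaces the normalised entry $v_\ell$ by
$v_{\ell-1}v_{\ell+1}/v_\ell$. The ratios $v_{\ell+1}/v_\ell$ therefore travel
unchanged, half of them to the left and half to the right, by one position per
step. Just before the last step the odd knots cancel between neighbouring
ratios, and the ratios of the coarse scale remain. I have not found this
argument in the literature.

Section~\ref{sec:bsplines} fixes the notation and recalls Marsden's identity.
Section~\ref{sec:scheme} describes the scheme, and Section~\ref{sec:main}
proves the theorem on a grid without end points. Section~\ref{sec:example}
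gives an example, and Section~\ref{sec:finite} transfers the result to finite
grids.

The ingredients other than the exchange of ratios are known.
Lemma~\ref{lem:marsden} is the identity of \citet{marsden70}, whose use in knot
insertion is standard \citep{lyche08}. Lemma~\ref{lem:step} is the counterpart
of Proposition~1 in \citet{jansen16}, and of the three-point affine combinations
of polar values in refine and smooth subdivision. The passage from supports and
power coefficients to B-splines follows the idea of Jansen's Theorem~4. All
three are proved here. Other transforms on irregular knots are due to
\citet{bittner16}, who remove knots one at a time, and to \citet{jansen23}, who
computes the refinement matrix first and then factors it by Euclid's algorithm.

\section{B-splines at two scales}
\label{sec:bsplines}

\subsection{Nested grids and B-splines}

At each scale $j$, let $(x_{j,k})_{k\in\ZZ}$ be strictly increasing and
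unbounded in both directions, with $x_{j,k}=x_{j+1,2k}$. Fix an order $p\geq1$
and write
\[
p=2h-\eps,\qquad h=\lceil p/2\rceil,\qquad \eps\in\{0,1\}.
\]

\begin{definition}[B-splines]
Let $t_k=x_{j,k}$, let $N_k^1$ be the indicator function of $[t_k,t_{k+1})$,
and for $p\geq2$ let
\begin{equation}
N_k^p=\omega_kN_k^{p-1}+(1-\omega_{k+1})N_{k+1}^{p-1},\qquad
\omega_k(x)=\frac{x-t_k}{t_{k+p-1}-t_k}.
\label{eq:recursion}
\end{equation}
The centred B-splines of order $p$ at scale $j$ are
$\varphi_{j,k}=N^p_{k-h+\eps}$.
\end{definition}

By (\ref{eq:recursion}), $\varphi_{j,k}$ vanishes outside
$S_{j,k}=[x_{j,k-h+\eps},x_{j,k+h})$. Each knot interval lies in $S_{j,k}$ for
exactly $p$ consecutive values of $k$.

\subsection{Power coefficients}

Define the monic polynomials of degree $p-1$
\begin{equation}
\pi_{j,k}(z)=\prod_{i=k-h+1+\eps}^{k+h-1}(z-x_{j,i}),
\quad\text{so that}\quad
\frac{\pi_{j,k+1}}{\pi_{j,k}}=\frac{z-x_{j,k+h}}{z-x_{j,k-h+1+\eps}}.
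\label{eq:pi}
\end{equation}

\begin{lemma}[Marsden's identity]
\label{lem:marsden}
For all $x$ and $z$,
\begin{equation}
(z-x)^{p-1}=\sum_k\pi_{j,k}(z)\,\varphi_{j,k}(x).
\label{eq:marsden}
\end{equation}
Any $p$ consecutive $\pi_{j,k}$ form a basis of the polynomials of degree less
than $p$. On each knot interval, the $p$ B-splines supported there are linearly
independent.
\end{lemma}

The short proof is in Appendix~\ref{app:marsden}. For $q=0,\ldots,p-1$, the
\emph{power coefficients} are the unique numbers $\widetilde x_{j,k}^{[q]}$ with
$x^q=\sum_k\widetilde x_{j,k}^{[q]}\varphi_{j,k}(x)$. Comparing powers of $z$
in (\ref{eq:marsden}) shows that they exist and that
\begin{equation}
\pi_{j,k}(z)=\sum_{q=0}^{p-1}(-1)^q\binom{p-1}{q}\,
\widetilde x_{j,k}^{[q]}\,z^{p-1-q}.
\label{eq:generating}
\end{equation}

\section{The B-spline lifting scheme}

\subsection{The lifting steps and their refinement equation}
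\label{sec:scheme}

Write $y_i=x_{j+1,i}$. When Jansen's update and prediction steps are numbered
in the order of their execution, they are all given by one formula.
Appendix~\ref{app:dictionary} checks that the following definition reproduces
his scheme entry by entry.

\begin{definition}[lifting scheme]
\label{def:scheme}
Start from $s_\ell=s_{j+1,\ell}$ and $\kappa_\ell=1$. In step $n=1,\ldots,h$,
position $\ell$ is \emph{active} if $\ell+n+h$ is odd. Let $e=\eps$ in step $1$
and $e=0$ in all later steps. At an active position, define the indices
\begin{equation}
\begin{aligned}
a&=\ell-n-h+1+2\eps-e, &\qquad b&=\ell+n-h,\\
c&=\ell-n+h, & d&=\ell+n+h-1,
\end{aligned}
\label{eq:indices}
\end{equation}
and the weights
\begin{equation}
\alpha=\frac{y_d-y_c}{y_d-y_a},\qquad
\beta=\frac{y_b-y_a}{y_d-y_a},\qquad
\gamma=\frac{y_c-y_b}{y_d-y_a}.
\label{eq:weights}
\end{equation}
Step $n$ carries out, at all active positions,
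\begin{equation}
s_\ell\leftarrow s_\ell
-\alpha\frac{\kappa_\ell}{\kappa_{\ell-1}}s_{\ell-1}
-\beta\frac{\kappa_\ell}{\kappa_{\ell+1}}s_{\ell+1},
\quad\text{and then}\quad
\kappa_\ell\leftarrow\gamma\kappa_\ell.
\label{eq:step}
\end{equation}
After step $h$, the scaling coefficients are $s_{j,k}=s_{2k}/\kappa_{2k}$ and
the details are $\delta_{j,k}=s_{2k+1}$.
\end{definition}

We have $a\leq b\leq c<d$. Since $c-b=2(h-n)$, the weight $\gamma$ is positive
for $n<h$. It is zero in step $h$, which acts on the odd positions. Hence the
scheme never divides by zero. The first step for an odd order is one-sided:
\begin{equation}
e=1\quad\Longrightarrow\quad a=b\ \text{ and }\ \beta=0.
\label{eq:onesided}
\end{equation}

In terms of the normalised entries $v_\ell=s_\ell/\kappa_\ell$, a step $n<h$
replaces $v_\ell$ by $(v_\ell-\alpha v_{\ell-1}-\beta v_{\ell+1})/\gamma$,
while step $h$ returns the detail
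$\kappa_\ell(v_\ell-\alpha v_{\ell-1}-\beta v_{\ell+1})$. The neighbours of an
active position are inactive, so the scheme is invertible.

The \emph{refinement matrix} $H_j$ is the inverse transform with all details
set to zero. It puts $v_{2k}=s_{j,k}$ and $v_{2k+1}=0$, and then carries out
\begin{equation}
v_\ell\leftarrow\alpha v_{\ell-1}+\gamma v_\ell+\beta v_{\ell+1}
\label{eq:inverse}
\end{equation}
at the active positions of steps $n=h,\ldots,1$. The \emph{refinement equation}
of the scheme is
\begin{equation}
\varphi_{j,k}=\sum_\ell H_{j,\ell,k}\,\varphi_{j+1,\ell}.
\label{eq:refinement}
\end{equation}

\subsection{Main contribution: lifting steps exchange ratios}
\label{sec:main}

Abbreviate $\kn{i}=z-y_i$.

\begin{lemma}[one lifting step]
\label{lem:step}
The weights (\ref{eq:weights}) satisfy
\[
1-\alpha\frac{\kn a}{\kn c}-\beta\frac{\kn d}{\kn b}
=\gamma\,\frac{\kn a\kn d}{\kn b\kn c}.
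\]
\end{lemma}

\begin{proof}
The claim is that
$\kn b\kn c=\alpha\kn a\kn b+\beta\kn c\kn d+\gamma\kn a\kn d$. Both sides are
monic quadratics, because $\alpha+\beta+\gamma=1$. They agree at $z=y_a$ by the
definition of $\beta$, and at $z=y_d$ by that of $\alpha$.
\end{proof}

\begin{thm}[Main result: Jansen's lifting scheme for B-splines]
\label{thm:main}
For every order $p\geq1$ and all grids as in Section~\ref{sec:bsplines}, the
scheme of Definition~\ref{def:scheme} has the following properties.
\begin{enumerate}
\item
If $s_{j+1,\ell}=\widetilde x_{j+1,\ell}^{[q]}$ for all $\ell$, where
$0\leq q<p$, then $s_{j,k}=\widetilde x_{j,k}^{[q]}$ and $\delta_{j,k}=0$ for
all $k$.
\item
The B-splines of order $p$ solve its refinement equation
(\ref{eq:refinement}).
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Part 1.} Run the scheme on the polynomials
$s_{j+1,\ell}=\pi_{j+1,\ell}$. By linearity and (\ref{eq:generating}), we have
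to show that $s_{j,k}=\pi_{j,k}$ and $\delta_{j,k}=0$.

We claim that just before step $n$, all $v_\ell$ are monic polynomials of
degree $p-1$, and that at every active position
\begin{equation}
\frac{v_{\ell-1}}{v_\ell}=\frac{\kn a}{\kn c},\qquad
\frac{v_{\ell+1}}{v_\ell}=\frac{\kn d}{\kn{b+e}}.
\label{eq:ratios}
\end{equation}
For $n=1$, this is (\ref{eq:pi}) at scale $j+1$. Whenever (\ref{eq:ratios})
holds, Lemma~\ref{lem:step} and (\ref{eq:onesided}) give
\begin{equation}
v_\ell-\alpha v_{\ell-1}-\beta v_{\ell+1}=\gamma v_\ell',
\quad\text{where}\quad
v_\ell'=\frac{\kn a\kn d}{\kn b\kn c}\,v_\ell.
\label{eq:new}
\end{equation}
If $n<h$, the new entry is therefore $v_\ell'$. It is a polynomial by the first
equation in (\ref{eq:new}), and monic of degree $p-1$ by the second. By
(\ref{eq:ratios}) and (\ref{eq:onesided}),
\[
\frac{v_\ell'}{v_{\ell+1}}=\frac{\kn{a+e}}{\kn c},\qquad
\frac{v_\ell'}{v_{\ell-1}}=\frac{\kn d}{\kn b}.
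\]
Now $a+e$ and $c$ depend only on $\ell-n$, while $b$ and $d$ depend only on
$\ell+n$. So these are the first equation of (\ref{eq:ratios}) at $\ell+1$ and
the second at $\ell-1$, both for step $n+1$, in which $e=0$. This proves the
claim.

In step $h$ we have $\ell=2k+1$ and $b=c$. Thus $\gamma=0$, and (\ref{eq:new})
gives $\delta_{j,k}=0$. Dividing the two ratios in (\ref{eq:ratios}), and using
(\ref{eq:onesided}) once more, we find
\[
\frac{s_{j,k+1}}{s_{j,k}}=\frac{v_{\ell+1}}{v_{\ell-1}}
=\frac{\kn d}{\kn{a+e}}
=\frac{\kn{2(k+h)}}{\kn{2(k-h+1+\eps)}}
=\frac{\pi_{j,k+1}}{\pi_{j,k}}.
\]
Hence $s_{j,k}=\rho\,\pi_{j,k}$, with a rational function $\rho$ that does not
depend on $k$. By Lemma~\ref{lem:marsden}, some finite linear combination of
the $\pi_{j,k}$ equals $1$, so $\rho$ is a polynomial. It is also a quotient of
monic polynomials of equal degree, so $\rho=1$.

\emph{Part 2.} Column $k$ of $H_j$ arises from a unit entry at position $2k$ by
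the $h$ steps (\ref{eq:inverse}). Each step widens the support by at most one
position on either side. If $\eps=1$, then step $1$ does not widen it to the
left, because $\beta=0$. So $H_{j,\ell,k}=0$ unless
$2k-h+\eps\leq\ell\leq2k+h$, and the function
$g_k=\sum_\ell H_{j,\ell,k}\varphi_{j+1,\ell}$ vanishes outside
$[y_{2k-2h+2\eps},y_{2k+2h})=S_{j,k}$.

Part 1, read backwards, states that
$\sum_kH_{j,\ell,k}\pi_{j,k}=\pi_{j+1,\ell}$. With (\ref{eq:marsden}) at both
scales, this yields
\[
\sum_k\pi_{j,k}(z)g_k(x)=\sum_\ell\pi_{j+1,\ell}(z)\varphi_{j+1,\ell}(x)
=\sum_k\pi_{j,k}(z)\varphi_{j,k}(x).
\]
For fixed $x$, only the $p$ consecutive $k$ with $x\in S_{j,k}$ contribute to
the outer sums. Their $\pi_{j,k}$ are linearly independent, and so
$g_k(x)=\varphi_{j,k}(x)$.
\end{proof}

\begin{remark}[which solution]
Equation (\ref{eq:refinement}) is homogeneous, so its solution has to be
normalised. Jansen does this by prescribing the supports and the power
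coefficients. The last two sentences of the proof show that the B-splines are
the only functions with these data.

They are also the limit of subdivision, if the largest gap tends to zero.
Indeed, let $w_J$ be column $k$ of $H_{J-1}\cdots H_j$, so that
$\varphi_{j,k}=\sum_\ell w_{J,\ell}\varphi_{J,\ell}$. Fix $x$, and let
$\sum_q\lambda_qx^q$ be the piece of $\varphi_{j,k}$ on the knot interval
containing $x$. Local independence gives
$w_{J,\ell}=\sum_q\lambda_q\widetilde x_{J,\ell}^{[q]}$ whenever
$x\in S_{J,\ell}$. For such $\ell$, the roots of $\pi_{J,\ell}$ tend to $x$ as
$J\to\infty$. By (\ref{eq:generating}), $w_{J,\ell}$ tends to
$\varphi_{j,k}(x)$.
\end{remark}

\subsection{Example: the quintic B-spline scaling functions}
\label{sec:example}

For $p=6$ there are three steps, acting on the odd, the even and again the odd
positions. Four consecutive ratios evolve as follows.
\[
\renewcommand{\arraystretch}{1.3}
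\begin{array}{l|cccc}
 & v_0/v_{-1} & v_1/v_0 & v_2/v_1 & v_3/v_2\\ \hline
\text{input} & \kn2/\kn{-3} & \kn3/\kn{-2} & \kn4/\kn{-1} & \kn5/\kn0\\
\text{after step 1} & \kn1/\kn{-4} & \kn4/\kn{-1} & \kn3/\kn{-2} & \kn6/\kn1\\
\text{after step 2} & \kn4/\kn{-1} & \kn1/\kn{-4} & \kn6/\kn1 & \kn3/\kn{-2}
\end{array}
\]
In the last row, the odd knot $y_1$ cancels between the two middle ratios. This
leaves $v_2/v_0=\kn6/\kn{-4}=\pi_{j,1}/\pi_{j,0}$. At position $1$, step $3$
has $b=c=1$ and returns zero.

\subsection{Finite grids}
\label{sec:finite}

On a finite grid, \citet{jansen16} replaces every knot whose index is out of
range by the nearest end knot of the same scale. He states the expansion of the
powers and the refinement relation on the interior interval
$I_j=[x_{j,p-1},x_{j,n_j-p}]$, where $n_j$ is the number of knots at scale $j$.
Theorem~\ref{thm:main} covers this setting. For $p=1$ the scheme is
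$s_{j,k}=s_{j+1,2k}$ and $\delta_{j,k}=s_{j+1,2k+1}-s_{j+1,2k}$, which involves
no boundary rule. For higher orders we have the following.

\begin{corollary}[finite grids]
\label{cor:finite}
Let $p\geq2$, let $y_0<\cdots<y_{N-1}$ with $N\geq3$, and let
$n_j=\lceil N/2\rceil$. Run the scheme on the positions $0,\ldots,N-1$, with
repeated end knots, omitting the terms that refer to positions $-1$ and $N$.
\begin{enumerate}
\item
Part 1 of Theorem~\ref{thm:main} holds for every output in whose computation no
term was omitted, the power coefficients being given by (\ref{eq:pi}) and
(\ref{eq:generating}).
\item
For $0\leq k<n_j$, the B-splines satisfy (\ref{eq:refinement}) on $I_j$. If $N$
is odd, they satisfy it on all of $(y_0,y_{N-1})$.
\end{enumerate}
\end{corollary}

The proof, by extension of the grid, is in Appendix~\ref{app:finite}. The
restriction in the first part cannot be dropped. For $p=4$ and constant input
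$1$, the truncated scheme returns $s_{j,0}=(y_2-y_0)/(y_1-y_0)\neq1$.

\section{Conclusion and outlook}

Both assertions of Jansen's theorem follow from Marsden's identity, one
quadratic identity and the exchange of adjacent ratios. The induction is the
same for updates and predictions and for all orders, and its hypothesis
mentions four knots. It would be interesting to know whether a similar exchange
gives explicit lifting steps for the non-polynomial bases of \citet{jansen23}.

\appendix
\section*{Appendices}

\section{Proof of Lemma \ref{lem:marsden}}
\label{app:marsden}

This is the classical argument. With
$\psi_k^p=\prod_{i=1}^{p-1}(z-t_{k+i})$, identity (\ref{eq:marsden}) reads
$\sum_k\psi_k^pN_k^p=(z-x)^{p-1}$. This is clear for $p=1$. For $p\geq2$, the
recursion (\ref{eq:recursion}) gives
\[
\sum_k\psi_k^pN_k^p
=\sum_k\bigl[\omega_k(z-t_{k+p-1})+(1-\omega_k)(z-t_k)\bigr]
\psi_k^{p-1}N_k^{p-1},
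\]
and the bracket equals $z-x$.

Now let $x$ range over one knot interval, so that (\ref{eq:marsden}) has $p$
terms. The polynomials $(z-x)^{p-1}$ in $z$ span a space of dimension $p$, by
Vandermonde's determinant. Hence the $p$ polynomials $\pi_{j,k}$ in the sum form
a basis. Interchanging the roles of $x$ and $z$ gives the independence of the
$p$ B-splines. \qed

\section{The scheme in its original notation}
\label{app:dictionary}

Proposition~2 of \citet{jansen16} writes $\widetilde p$, $\widetilde r$ and
$d_{j,k}$ for our $p$, $\eps$ and $\delta_{j,k}$. It sets
$u=\lfloor(p+1)/4\rfloor=\lfloor h/2\rfloor$ and $r=h-2u$, and for each $s$,
\[
m=u-s,\quad t=r+2s-1,\quad
\widetilde u=\eps\min(r+s,2),\quad\widetilde t=\eps\min(1+s,2).
\]
The update $U_j^{[s]}$, for $1\leq s\leq u$, is executed as step $n=t$. The
prediction $P_j^{[r+s]}$, for $1-r\leq s\leq u$, is executed as step $n=t+1$.
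The offset of a step, $\widetilde u$ or $\widetilde t$ respectively, is $\eps$
if $n=1$ and $2\eps$ otherwise. It thus equals $2\eps-e$. Substitution in
(\ref{eq:indices}) and (\ref{eq:step}) gives the following table.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c}
 & \text{update} & \text{prediction}\\ \hline
\ell & 2k & 2k+1\\
h-n & 2m+1 & 2m\\
a & 2k-2m-2t+\widetilde u & 2k-2m-2t+\widetilde t\\
b & 2k-2m-1 & 2k-2m+1\\
c & 2k+2m+1 & 2k+2m+1\\
d & 2k+2m+2t & 2k+2m+2t+2\\ \hline
\kappa_\ell & c_{j+1,2k}^{[s-1]} & c_{j+1,2k+1}^{[r+s-1]}\\
\kappa_{\ell\pm1} & c_{j+1,\ell\pm1}^{[r+s-1]} & c_{j+1,\ell\pm1}^{[s]}\\
\gamma\kappa_\ell & c_{j+1,2k}^{[s]} & c_{j+1,2k+1}^{[r+s]}\\
\alpha\kappa_\ell/\kappa_{\ell-1} & -U_{j,k,k-1}^{[s]} & P_{j,k,k}^{[r+s]}\\
\beta\kappa_\ell/\kappa_{\ell+1} & -U_{j,k,k}^{[s]} & P_{j,k,k+1}^{[r+s]}
\end{array}
\]
With (\ref{eq:weights}), the last three rows are the six formulas by which the
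original defines its factors and matrix entries. Its rescaling
$D_{j,k,k}=c_{j+1,2k}^{[u]}$ is the final value of $\kappa_{2k}$.

\section{Proof of Corollary \ref{cor:finite}}
\label{app:finite}

For $\eta>0$ and $i\geq1$, put $y_{-i}=y_0-\eta-i\eta^2$ and
$y_{N-1+i}=y_{N-1}+\eta+i\eta^2$. Theorem~\ref{thm:main} applies to this
extended grid. As $p\geq2$, we have $a<\ell<d$ in every step, and $b<\ell<c$
when $n<h$. At the positions $0,\ldots,N-1$, no denominator therefore tends to
zero as $\eta\to0$, and the weights and factors converge to those for repeated
end knots. This proves the first part.

Next, a B-spline $\varphi_{j+1,\ell}$ that is nonzero somewhere on
$I_j=[y_{2p-2},y_{2n_j-2p}]$ has $\ell+h>2p-2$ and $\ell-h+\eps<2n_j-2p$, that
is,
\[
3h-2\eps-1\leq\ell\leq2n_j-3h+\eps-1.
\]
By (\ref{eq:inverse}), row $\ell$ of $H_j$ uses step $n$ only at positions
within distance $n-1$ of $\ell$. At these positions,
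$a\geq\ell-3h+1+2\eps\geq0$ and $d\leq\ell+3h-2\leq N-1$. So the row involves
no added knot and no omitted term. Nor does any B-spline of either scale that
is nonzero somewhere on $I_j$ have an added knot. On $I_j$, equation
(\ref{eq:refinement}) is thus the same for the finite and the extended grid.

Finally, let $N$ be odd, so that both scales have the same end knots. Column
$k$ of $H_j$ can spread beyond the positions $0,\ldots,N-1$ only through the
weight $\beta$ at position $-1$ or the weight $\alpha$ at position $N$. These
have numerator $O(\eta^2)$ and denominator at least $\eta$, and all weights lie
in $[0,1]$. Hence the column converges to that of the truncated scheme, padded
with zeros. On $(y_0,y_{N-1})$, the B-splines converge pointwise to those with
repeated end knots, since a term of (\ref{eq:recursion}) whose denominator
tends to zero vanishes on that interval. Letting $\eta\to0$ in
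(\ref{eq:refinement}) completes the proof. \qed

\end{document}
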